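\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{condition}{Condition}{\bfseries}{\itshape}
\newcommand{\F}{\mathbb{F}}
\newcommand{\emin}{e_{\min}}
\newcommand{\emax}{e_{\max}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\iv}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Single Floating-Point Sum Is a\\ Provably Robust Universal Approximator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Single Floating-Point Sum Is a Universal Approximator}
\institute{}
\maketitle

\begin{abstract}
Floating-point neural networks satisfy an interval universal approximation (IUA) theorem: every function on the floats of $[-1,1]^d$ is computed by a network on which interval analysis is exact. This holds even for the identity activation, and rounded addition and multiplication together form a complete programming language. We ask how much of this power is already present in the summation loop of one neuron.

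We prove that every function from the floats of $[-1,1]^d$ to the floats of $[1,2]$ equals a \emph{single left-to-right sum} of constants and copies of $\pm x_i$, and that interval analysis of this sum returns the exact range on every box. A sum of such sums removes the restriction on the values, and realizes every inclusion-monotone interval map that sends points to points. We derive three consequences.
(i)~One fixed list of terms, whose exact sum is zero, computes every $[1,2]$-valued function when it is suitably \emph{rearranged}.
(ii)~\emph{Subtraction alone} is interval-complete on $[-R,R]$ if and only if $R<\frac34\cdot2^{\emax+1}$.
(iii)~On all finite floats, interval-completeness for $d$ inputs takes \emph{exactly $2d$ multiplications}.
\keywords{Floating point \and Summation \and Universal approximation \and Robust machine learning \and Abstract interpretation.}
\end{abstract}

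\section{Introduction}

\paragraph{\bf Background.}
Interval analysis certifies a neural network by pushing a box of inputs through it and inspecting the resulting enclosure. The enclosure is usually loose, which raises the question of whether networks with tight enclosures can still express everything. Over the reals, the \emph{interval universal approximation} (IUA) theorems of \cite{baader,wang} show that they can, up to an arbitrarily small error.

Hwang, Lee, Park, Park, and Saad~\cite{hwang} moved this question to floating-point arithmetic and removed the error. Their theorem covers the identity activation, because a rounded affine map need not be affine. They deduce that straight-line programs over rounded addition $\oplus$ and multiplication $\otimes$ are \emph{interval-complete}: every function of finite floats is computed by such a program with exact enclosures.

A neuron with the identity activation does two things. It scales its inputs, and it adds the results from left to right. The constructions in \cite{hwang} use both steps, across many layers. We keep only the second step and use it once:
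\begin{quote}
Which functions have the form $t_1\oplus t_2\oplus\cdots\oplus t_n$, where each term is a constant or $\pm x_i$? For which of them can interval analysis be exact?
\end{quote}
Over the reals, such a sum is an affine function with integer slopes.

\paragraph{\bf Key challenges.}
A sum has one accumulator and no other memory. It cannot compute a value on the side and consult it later. It can read an input only by adding it to the accumulator, which disturbs what is stored there. Each constant acts on every possible content of the accumulator, so a constant that detects the last bit of an input in one execution must be harmless in all others. Finally, there is no multiplication with which to move information between scales.

\paragraph{\bf This work.}
We show that one sum computes \emph{every} function $h$ from the floats of $[-1,1]^d$ to the floats of $[1,2]$, and that its interval semantics on each box $\cB$ is exactly $[\min h(\cB),\max h(\cB)]$. One sum therefore approximates any $[0,1]$-valued function, and its range on any box, to within machine epsilon.

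The underlying observation is that one constant moves different floats by different amounts. For example, in float16, subtracting $9\cdot2^{-14}$ from any $x\in[1,2]$ a total of $1024$ times returns exactly $x/2$. We use this effect to divide the range of the accumulator into a working area near zero, where comparisons are made, and a distant store, which holds finished answers and is unaffected by the comparisons.

\paragraph{\bf Contributions.}
Our results are as follows.
\begin{itemize}
\item We prove an IUA theorem for a single sum. Its $M$ bits of output are optimal up to an additive $\log_2M+O(1)$, where $M+1$ is the precision (\S\ref{sec:main}).
\item We determine all maps from boxes to intervals that interval analysis can produce in the absence of NaNs, and realize each by a sum of sums (\S\ref{sec:cond}, \S\ref{sec:main}). Hence depth $3$ and weights in $\{-1,0,1\}$ suffice for the floating-point IUA theorem with the identity or ReLU activation (\S\ref{sec:compare}).
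\item We show that every robust classifier has a provably robust implementation with one sum per class (\S\ref{sec:robust}), and that the order of summation is by itself a universal parameter (\S\ref{sec:order}).
\item We find the exact input range on which interval-completeness needs no multiplication, and the exact number of multiplications it needs on the full range (\S\ref{sec:complete}).
\end{itemize}

\section{Preliminaries}

We use the arithmetic model and interval semantics of \cite{hwang}. Vectors are ordered coordinatewise, and \emph{monotone} means nondecreasing. We write $[P]$ for the number that is $1$ if the statement $P$ holds and $0$ otherwise.

\subsection{Floating Point}

Let $\F$ be the set of finite binary floats with an $E$-bit exponent and an $(M+1)$-bit significand. It includes the subnormals and has a single zero. The exponents range from $\emin=2-2^{E-1}$ to $\emax=2^{E-1}-1$. We assume
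\begin{equation}\label{eq:format}
M\ge3\qquad\text{and}\qquad \emax\ge M+4,
\end{equation}
which covers bfloat16, float16, float32, float64, and float128. Set
\[
N=2^M,\quad \varepsilon=2^{-M-1},\quad \omega=2^{\emin-M},\quad
\Delta=2^{\emax-M},\quad \Omega=(2N-1)\Delta .
\]
Thus $\varepsilon$ is the machine epsilon, $\omega$ and $\Delta$ are the smallest and largest gaps between floats, and $\Omega=\max\F$. Let $\F_\infty=\F\cup\{\pm\infty\}$ and $[a,b]_\F=[a,b]\cap\F$.

The map $\rnd$ rounds to nearest with ties to even. It overflows to $\pm\infty$ on arguments of magnitude at least $\Omega+\Delta/2$. The operations $\oplus,\ominus,\otimes$ round the exact result, and they return $\pm\infty$ or NaN whenever an operand is not finite. We use the following facts throughout.
\begin{itemize}
\item[(F1)] $\rnd$ is monotone and odd.
\item[(F2)] Let $u\ge\omega$ be a power of two. Every multiple of $u$ of magnitude at most $\min\{2Nu,\Omega\}$ is a float. If $Nu\le|r|\le2Nu$ and $r$ does not overflow, then $\rnd(r)$ is the multiple of $u$ nearest to $r$, with ties going to the even multiple. For $u=\omega$, the lower bound on $|r|$ is not needed.
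\end{itemize}
We say that $s$ \emph{absorbs} $t$ if $s\oplus t=s$.

\subsection{Sums, Programs, and Networks}

Chains of $\oplus$ and $\ominus$ are always evaluated from left to right.

\begin{definition}
A \emph{sum} in $x_1,\dots,x_d$ is an expression $t_1\oplus\cdots\oplus t_n$ in which each term is a constant in $\F$, some $x_i$, or some $-x_i$. Terms may repeat. A \emph{double sum} is an expression $(S_1)\oplus\cdots\oplus(S_m)$ in which each $S_j$ is a sum. Either kind is \emph{positive} if no term $-x_i$ occurs. A \emph{shift} is a map $s\mapsto s\oplus c_1\oplus\cdots\oplus c_n$ with constants $c_j\in\F$.
\end{definition}

Shifts are monotone and closed under composition. Applying a shift to a sum gives a longer sum.

A \emph{program} is a straight-line program, viewed as an acyclic graph of inputs, constants, and operations. A \emph{depth-$L$ $\sigma$-network} consists of $L$ affine layers with the activation $\sigma$ between consecutive layers. Each neuron of an affine layer computes $(y_1\otimes w_1)\oplus\cdots\oplus(y_n\otimes w_n)\oplus b$, with weights $w_j\in\F$ and bias $b\in\F$.

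\subsection{Interval Semantics}

For $a\le b$ in $\F_\infty$, the interval $\iv{a,b}$ stands for the floats from $a$ to $b$. A box $\iv{\mathbf a,\mathbf b}$ is a product of intervals. We identify intervals and boxes with the sets they stand for. For a target function or primitive operation $h$, let
\[
h^\sharp(\cB)=\iv{\min h(\cB),\max h(\cB)},
\]
unless $h(\cB)$ contains NaN, in which case $h^\sharp(\cB)$ is the element $\top$ standing for all values. The \emph{interval semantics} $Q^\sharp$ of a sum, network, or program $Q$ replaces each primitive $\phi$ by $\phi^\sharp$. It is sound, meaning that $Q(\cB)\subseteq Q^\sharp(\cB)$. Note that it encloses the floating-point execution, so endpoints are rounded to nearest and not outward.

Negation maps $\iv{a,b}$ to $\iv{-b,-a}$. If one operand has finite endpoints, then
\begin{equation}\label{eq:endpoints}
\iv{a,b}\oplus^\sharp\iv{a',b'}=\iv{a\oplus a',\,b\oplus b'}.
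\end{equation}

\section{Interval Universal Approximation by Sums}\label{sec:iua}

We first identify the constraints that an interval semantics must obey (\S\ref{sec:cond}). We then state our main theorems (\S\ref{sec:main}) and relate them to earlier ones (\S\ref{sec:compare}).

\subsection{Conditions on Interval Maps}\label{sec:cond}

Let $D=[-R,R]_\F$ for a positive $R\in\F$. An \emph{interval map} on $D^d$ assigns an interval other than $\top$ to every box in $D^d$.

\begin{condition}\label{cond}
The interval map $T$ has the following properties.
\begin{itemize}
\item[\rm(C1)] If $\cB\subseteq\cB'$, then $T(\cB)\subseteq T(\cB')$.
\item[\rm(C2)] If $\cB$ is a single point, then so is $T(\cB)$.
\end{itemize}
\end{condition}

For every $h:D^d\to\F_\infty$, the map $h^\sharp$ satisfies Condition~\ref{cond}. Both properties are preserved by composition. They therefore hold for the interval semantics of every program, over any set of primitives, in which no intermediate interval is $\top$.

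\subsection{Main Results}\label{sec:main}

\begin{theorem}\label{thm:one}
For every $d$ and every $h:[-1,1]_\F^d\to[1,2]_\F$, there is a sum $S$ such that, for all boxes $\cB$ in $[-1,1]^d$,
\[
S^\sharp(\cB)=\iv{\min h(\cB),\max h(\cB)}.
\]
In particular, $S(\mathbf x)=h(\mathbf x)$ for all $\mathbf x\in[-1,1]_\F^d$.
\end{theorem}

Given any $f:\mathbb R^d\to[0,1]$, apply the theorem to $h=\rnd(1+f)$ and append the term $-1$, which is added exactly. On every box, the two interval endpoints of the resulting sum are within $\varepsilon$ of $\min f(\cB)$ and $\max f(\cB)$.

The targets in Theorem~\ref{thm:one} may take $2^M+1$ values. For outputs in $[-1,1]$, no construction can handle many more.

\begin{proposition}\label{prop:limit}
On the inputs whose coordinates all have magnitude at least $\varepsilon$, a sum takes at most $(2M+6)2^M+1$ values in $[-1,1]$. Consequently, for large $d$, some function $[-1,1]_\F^d\to[-1,1]_\F$ is not computed by any sum.
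\end{proposition}

A second accumulator removes this limit, and leaves Condition~\ref{cond} as the only constraint.

\begin{theorem}\label{thm:two}
Every interval map on $[-1,1]_\F^d$ that satisfies Condition~\ref{cond} is the interval semantics of a double sum. This includes $h^\sharp$ for every $h:[-1,1]_\F^d\to\F_\infty$.
\end{theorem}

Both theorems are proved in \S\ref{sec:proof}, and Proposition~\ref{prop:limit} is proved in \S\ref{app:limit}.

\subsection{Comparison With Existing Results Over Floats}\label{sec:compare}

One network layer can write down the terms of a sum, and the next can add them. This gives the following corollary, proved in \S\ref{app:net}.

\begin{corollary}\label{cor:net}
Let $\sigma$ be the identity or ReLU. Theorem~\ref{thm:one} holds for depth-$2$ $\sigma$-networks, and Theorem~\ref{thm:two} for depth-$3$ $\sigma$-networks, with all weights in $\{-1,0,1\}$.
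\end{corollary}

The closest results differ from ours in three respects.
\begin{itemize}
\item \emph{Operations.} The networks of \cite{hwang,orders} use general floating-point weights to change scale. Our sums perform no multiplication.
\item \emph{Depth.} The depth of the networks built for \cite[Theorem~1]{hwang} grows logarithmically with $d$. The later work \cite{orders} achieves four layers, for pointwise representation only. We obtain exact interval semantics with three.
\item \emph{Interval maps.} The theorem of \cite{hwang} realizes the tightest map $h^\sharp$. Theorem~\ref{thm:two} realizes all maps satisfying Condition~\ref{cond}. A double sum can thus reproduce both the values and the overapproximation of any network whose analysis avoids $\top$.
\end{itemize}

Those works are more general in other directions. They treat many activations, \cite{orders} treats arbitrary summation orders, and both admit some formats that \eqref{eq:format} excludes. Like theirs, our results concern expressiveness and not efficiency. By counting, most targets require sums of length exponential in $d$.

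\section{Implications of the IUA Theorem for Sums}\label{sec:impl}

We apply the main theorems to robust classification (\S\ref{sec:robust}), to the order of summation (\S\ref{sec:order}), and to interval-completeness (\S\ref{sec:complete}).

\subsection{Provable Robustness of Sums}\label{sec:robust}

Let $\mathcal X=[-1,1]_\F^d$ and $\mathcal D\subseteq\mathcal X$. For $\mathbf x\in\mathcal X$, let $\cB_\delta(\mathbf x)$ be the box of points of $\mathcal X$ within $\ell_\infty$-distance $\delta$ of $\mathbf x$. A classifier $\kappa:\mathcal X\to\{1,\dots,n\}$ is \emph{$\delta$-robust on $\mathcal D$} if it is constant on $\cB_\delta(\mathbf x)$ for each $\mathbf x\in\mathcal D$.

A program with $n$ outputs predicts the index of its largest output. It is \emph{$\delta$-provably robust on $\mathcal D$} if, for each $\mathbf x\in\mathcal D$, all vectors in its output box on $\cB_\delta(\mathbf x)$ give the same prediction.

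\begin{corollary}
If $\kappa$ is $\delta$-robust on $\mathcal D$, then some tuple of sums $(S_1,\dots,S_n)$ predicts $\kappa$ on all of $\mathcal X$ and is $\delta$-provably robust on $\mathcal D$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:one} to $h_j(\mathbf x)=1+[\kappa(\mathbf x)=j]$. For $\mathbf x\in\mathcal D$, each $h_j$ is constant on $\cB_\delta(\mathbf x)$, so the output box is a single point.\qed
\end{proof}

\subsection{Universality by Rearrangement}\label{sec:order}

Riemann showed that a conditionally convergent series can be rearranged to converge to any number. A floating-point sum can be rearranged to compute any function with values in $[1,2]_\F$.

Let $\Lambda_K$ be the list that contains $K$ copies of every finite float and $K$ copies of each of $x_1,-x_1,\dots,x_d,-x_d$. Its exact sum is identically zero.

\begin{theorem}\label{thm:order}
For every $d$ and all sufficiently large $K$, the following holds. For each $h:[-1,1]_\F^d\to[1,2]_\F$, some ordering of $\Lambda_K$ is a sum $S$ with $S^\sharp=h^\sharp$ on all boxes in $[-1,1]^d$.
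\end{theorem}

The proof, in \S\ref{app:order}, arranges the unneeded terms so that they vanish even under the interval semantics.

\subsection{Interval-Completeness Without Multiplication}\label{sec:complete}

By \cite[Theorem~3]{hwang}, for every $h:\F^d\to\F_\infty$ there is a program over $\oplus$, $\otimes$, and constants whose interval semantics is $h^\sharp$. The next two theorems determine how much multiplication this requires.

\begin{theorem}\label{thm:threshold}
Let $R\in\F$ be positive and let $D=[-R,R]_\F$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $R<\frac34\cdot2^{\emax+1}$.
\item[\rm(b)] For every $d$, each interval map on $D^d$ satisfying Condition~\ref{cond} is the interval semantics of a program over $\ominus$ and constants.
\item[\rm(c)] Some program over $\oplus$, $\ominus$, and constants computes $[x\ge0]$ on $D$.
\end{itemize}
\end{theorem}

In float16, for example, subtraction is interval-complete for every $R<49152$. At $R=49152$ it cannot even compute the step function pointwise.

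\begin{theorem}\label{thm:mult}
Each interval map on $\F^d$ satisfying Condition~\ref{cond} is the interval semantics of a program over $\oplus$, $\ominus$, $\otimes$, and constants with at most $2d$ multiplications, all by $\frac12$. For some $h:\F^d\to\{0,1\}$, every program over these operations with interval semantics $h^\sharp$ has at least $2d$ multiplications.
\end{theorem}

The proofs are in \S\ref{app:threshold} and \S\ref{app:mult}.

\section{Proof of the IUA Theorem for Sums}\label{sec:proof}

The proof has two parts. The first shows that addition computes all monotone functions. The second encodes an interval map as one monotone function of twice as many variables.

\begin{lemma}\label{lem:mono}
Let $G:[-1,1]_\F^n\to\F_\infty$ be monotone.
\begin{itemize}
\item[\rm(a)] If $G$ takes values in $[1,2]$, then a positive sum computes $G$. In this sum, each constant of magnitude greater than $8$ occurs as often as its negative.
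\item[\rm(b)] In all cases, $G$ is computed by a positive double sum whose inner sums are finite on $[-1,1]_\F^n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:reduce}
Let $D=[-R,R]_\F$, and let $T$ be an interval map on $D^d$ satisfying Condition~\ref{cond}. There is a monotone $G:D^{2d}\to\F_\infty$, all of whose values are endpoints of intervals returned by $T$, such that
\[
T(\iv{\mathbf a,\mathbf b})=\iv{G(\mathbf a,-\mathbf b),\,G(\mathbf b,-\mathbf a)}
\qquad\text{for all }\mathbf a\le\mathbf b\text{ in }D^d.
\]
\end{lemma}

To deduce Theorems~\ref{thm:one} and~\ref{thm:two}, take $G$ from Lemma~\ref{lem:reduce}, with $T=h^\sharp$ for Theorem~\ref{thm:one}. Let $P$ be the positive sum or double sum for $G$ from Lemma~\ref{lem:mono}, and put $Q(\mathbf x)=P(\mathbf x,-\mathbf x)$. On the box $\iv{\mathbf a,\mathbf b}$, the arguments of $P$ have lower endpoints $(\mathbf a,-\mathbf b)$ and upper endpoints $(\mathbf b,-\mathbf a)$. By \eqref{eq:endpoints},
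\[
Q^\sharp(\iv{\mathbf a,\mathbf b})=\iv{P(\mathbf a,-\mathbf b),\,P(\mathbf b,-\mathbf a)}=T(\iv{\mathbf a,\mathbf b}).
\]

\subsection{Proof of Lemma~\ref{lem:mono}}\label{sec:mono}

\paragraph{\bf Part (a).}
Dividing every float by $8$ gives a format with the same precision and with exponents lowered by $3$. This rescaling commutes with $\oplus$. We prove part~(a), including Lemmas~\ref{lem:sign}--\ref{lem:half}, in the rescaled format. There the inputs lie in $[-\frac18,\frac18]$, and by \eqref{eq:format} the number $2N$ is a float and $\omega\le2^{-9}/N$.

The \emph{store} is $Z=\{N,N+1,\dots,2N\}=[N,2N]_\F$. By (F2), additions of integers are exact when the result lies in $[-2N,2N]$, and
\begin{equation}\label{eq:absorb}
\text{every $s\in Z$ absorbs every $t$ with $|t|\le\tfrac14$.}
\end{equation}

We need three kinds of shifts, which are verified in \S\ref{app:shifts}. The first detects the sign of a small number and leaves the store intact.

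\begin{lemma}\label{lem:sign}
There is a shift $H$ that maps $[0,\frac14]_\F$ to $0$, maps the negative floats in $[-\frac54,0]$ to $-1$, and fixes every element of $Z$. Each of its constants of magnitude greater than $1$ occurs as often as its negative.
\end{lemma}

The second moves small integers while the store stays in place.

\begin{lemma}\label{lem:move}
Let $c=\frac7{16}$, and define $U(s)=s\oplus c\oplus c\ominus2N\oplus2N$ and $V(s)=s\ominus c\ominus c\ominus2N\oplus2N$. For integers $s$,
\[
U(s)=\begin{cases}s+1&\text{if }-1\le s<N,\\ s&\text{if }N\le s\le2N,\end{cases}
\qquad
V(s)=\begin{cases}s-1&\text{if }1\le s\le N,\\ s&\text{if }N<s\le2N.\end{cases}
\]
\end{lemma}

The third replaces multiplication by $\frac12$.

\begin{lemma}\label{lem:half}
Let $u\in[\frac1{8N},1]$ be a power of two. Subtracting $\frac9{16}u$ a total of $N$ times maps every $s\in[Nu,2Nu]_\F$ to $s/2$.
\end{lemma}

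From these we assemble three instructions. The accumulator value $0$ will mean that all tests of the current conjunction have succeeded so far, and $-1$ that one has failed. A value in the store will mean that the answer has been found.

\emph{Test.} For $z\in[-\frac18,\frac18]_\F$, consider $s\mapsto H(s\oplus x_i\ominus z)$. By \eqref{eq:absorb} it fixes $Z$. If $s=-1$, then $s\oplus x_i\in[-\frac98,-\frac78]$, so $H$ receives a value in $[-\frac54,-\frac34]$ and returns $-1$. If $s=0$, then $H$ receives $x_i\ominus z\in[-\frac14,\frac14]$. Distinct floats differ by at least $\omega$, so this value is negative exactly when $x_i<z$. The test thus maps $0$ to $0$ if $x_i\ge z$, and to $-1$ otherwise.

\emph{Commit.} Apply $U$, subtract $1$, apply $U^N$, add $1$, and apply $V^N$, where powers denote iteration. For $s\in\{N+1,\dots,2N\}$, the five steps act as follows:
\[
\begin{array}{ccccccccccc}
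-1&\mapsto&0&\mapsto&-1&\mapsto&N-1&\mapsto&N&\mapsto&0,\\
0&\mapsto&1&\mapsto&0&\mapsto&N&\mapsto&N+1&\mapsto&N+1,\\
s&\mapsto&s&\mapsto&s-1&\mapsto&s-1&\mapsto&s&\mapsto&s.
\end{array}
\]

\emph{Advance.} Add $1$ and apply $V$. This fixes $0$ and increments each of the values $N+1,\dots,2N-1$.

Write the rescaled target as $\frac18(1+r(\mathbf x)/N)$, where $r$ is monotone with values in $\{0,\dots,N\}$. The sum starts with the term $0$ and proceeds in stages $v=N,N-1,\dots,1$. We maintain the invariant that after stage $v$ the accumulator equals
\begin{equation}\label{eq:invariant}
N+1+r(\mathbf x)-v\ \text{ if } r(\mathbf x)\ge v,\qquad 0\ \text{ otherwise}.
\end{equation}
Initially this holds with $v=N+1$.

Stage $v$ begins with an advance. Then, for each minimal element $\mathbf z$ of $r^{-1}(v)$ in turn, it tests $x_i\ge z_i$ for $i=1,\dots,n$ and commits. Each such block of tests and a commit fixes $N+1,\dots,2N$. It maps $0$ to $N+1$ if $\mathbf x\ge\mathbf z$, and to $0$ otherwise. There are three cases.
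\begin{itemize}
\item If $r(\mathbf x)>v$, the stage starts from $N+r(\mathbf x)-v\in[N+1,2N-1]$. The advance increments this value, and all blocks fix the result.
\item If $r(\mathbf x)=v$, the stage starts from $0$, and $\mathbf x$ lies above some minimal element $\mathbf z$. The first such block produces $N+1$, and later blocks fix it.
\item If $r(\mathbf x)<v$, then by monotonicity $\mathbf x$ lies above no such $\mathbf z$. Every block returns $0$.
\end{itemize}
This proves \eqref{eq:invariant}.

After stage $1$ we apply $U^N$, which leaves $N+r(\mathbf x)$ in all cases. Lemma~\ref{lem:half} with $u=1,\frac12,\dots,\frac1{4N}$ then divides this value by $8N$ and produces the target. Every constant of magnitude greater than $1$ occurs inside $H$, $U$, or $V$, paired with its negative. Undoing the rescaling gives part~(a).

\paragraph{\bf Part (b).}
We return to the original format. The next lemma, also proved in \S\ref{app:shifts}, moves a pair of adjacent floats to any position.

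\begin{lemma}\label{lem:walk}
Let $a<b<c$ be consecutive elements of $\F$. Adding $c-b$ maps $(a,b)$ to $(b,c)$, and adding $a-b$ maps $(b,c)$ to $(a,b)$. Hence any increasing pair of consecutive floats is mapped to any other by a shift.
\end{lemma}

Let $\chi$ be a monotone $\{0,1\}$-valued function on $[-1,1]_\F^n$, and let $p<q$ be consecutive floats. By part~(a), a positive sum computes $1+\chi/N$. We move its two possible values to $(p,q)$ by Lemma~\ref{lem:walk} and subtract $p$. This gives a positive sum for $(q-p)\chi$.

We now add up level sets, as in \cite[Lemma~9]{hwang}. List $\F$ as $-\Omega=z_0<\dots<z_m=\Omega$. By the previous paragraph, there are positive sums
\begin{align*}
S_0&=\Delta\,[G\ge-\Omega]-\Delta,\\
S_j&=(z_j-z_{j-1})\,[G\ge z_j]\qquad(1\le j\le m),\\
S_{m+1}&=\Delta\,[G=+\infty].
\end{align*}
Consider $(-\Omega)\oplus(S_0)\oplus\cdots\oplus(S_{m+1})$. If $G(\mathbf x)=z_k$, the partial results pass exactly through $z_0,\dots,z_k$ and stay there. If $G(\mathbf x)=+\infty$, they reach $\Omega$, and the last addition overflows. If $G(\mathbf x)=-\infty$, the first addition overflows to $-\infty$, and all later inner sums are zero.\qed

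\subsection{Proof of Lemma~\ref{lem:reduce}}

Let $A\subseteq D^{2d}$ consist of the points $(\mathbf y,-\mathbf z)$ with $\mathbf y\le\mathbf z$ or $\mathbf y\ge\mathbf z$. Define
\[
g(\mathbf y,-\mathbf z)=
\begin{cases}
\min T(\iv{\mathbf y,\mathbf z})&\text{if }\mathbf y\le\mathbf z,\\
\max T(\iv{\mathbf z,\mathbf y})&\text{if }\mathbf y\ge\mathbf z.
\end{cases}
\]
The two definitions agree at $\mathbf y=\mathbf z$ by (C2). To see that $g$ is monotone, take $(\mathbf y,-\mathbf z)\le(\mathbf y',-\mathbf z')$ in $A$, so that $\mathbf y\le\mathbf y'$ and $\mathbf z'\le\mathbf z$.
\begin{itemize}
\item If $\mathbf y\le\mathbf z$ and $\mathbf y'\le\mathbf z'$, then $\iv{\mathbf y',\mathbf z'}\subseteq\iv{\mathbf y,\mathbf z}$, and (C1) applies.
\item If $\mathbf y\ge\mathbf z$ and $\mathbf y'\ge\mathbf z'$, then $\iv{\mathbf z,\mathbf y}\subseteq\iv{\mathbf z',\mathbf y'}$, and (C1) applies.
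\item If $\mathbf y\le\mathbf z$ and $\mathbf y'\ge\mathbf z'$, then both $\iv{\mathbf y,\mathbf z}$ and $\iv{\mathbf z',\mathbf y'}$ contain the coordinatewise maximum of $\mathbf y$ and $\mathbf z'$. By (C1) their images intersect, so the minimum of the first image is at most the maximum of the second.
\item If $\mathbf y\ge\mathbf z$ and $\mathbf y'\le\mathbf z'$, then all four vectors are equal.
\end{itemize}
Finally, extend $g$ to a monotone function with the same set of values by
\begin{equation}\label{eq:extend}
G(\mathbf p)=\max\big(\{\min g\}\cup\{g(\mathbf q):\mathbf q\in A,\ \mathbf q\le\mathbf p\}\big).
\end{equation}
The formula in the lemma is the definition of $g$.\qed

\section{Related Work}

\paragraph{\bf Universal approximation over floats.}
Pointwise universality was proved for ReLU and step networks in \cite{park24}, for general activations in \cite{hwang25}, and for arbitrary summation orders in \cite{orders}. Transformers are treated in \cite{transformers}. In \cite{orders} the order is given and the weights are chosen, whereas in Theorem~\ref{thm:order} the terms are given and only the order is chosen. We know of no earlier universality theorem for a single sum.

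\paragraph{\bf Interval universal approximation.}
Real IUA theorems appear in \cite{baader,wang}, and obstructions to exact real enclosures in \cite{mirman}. Our starting point is \cite{hwang}. Besides its model, we borrow two of its ideas: amplifying a small difference through a cascade of rounding ties, and summing the gaps between floats over level sets. Lemma~\ref{lem:reduce} adapts the decomposition functions of mixed-monotone systems \cite{yang} to interval maps that need not be tight.

\paragraph{\bf Computing with rounding errors.}
Foerster~\cite{foerster} and Murphy~\cite{murphy} obtained nonlinear behavior from rounded addition combined with scaling. Peters~\cite{peters} observed that subtraction is a complete Boolean gate on the two signed zeros, which our model does not distinguish. Sz\'asz et al.~\cite{szasz} use order-dependent sums of constants to trigger backdoors in a surrounding network. Rounding a value by adding and subtracting a large constant is a standard device \cite{rump}.

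Rounded addition preserves order, and this has been used to prove upper bounds on the power of finite-precision sequence models \cite{li,nowak}. Our sums run an order-preserving branching program, and evaluating a disjunction of conjunctions with three ordered states is a familiar construction in that setting; see \cite{doron} for the model. The new step is to carry out such a program with rounded additions alone, on raw inputs, while the same accumulator protects $M$ bits of output.

\begin{thebibliography}{99}

\bibitem{baader} Baader, M., Mirman, M., Vechev, M.: Universal approximation with certified networks. In: ICLR (2020)

\bibitem{doron} Doron, D., Meka, R., Reingold, O., Tal, A., Vadhan, S.: Pseudorandom generators for read-once monotone branching programs. In: APPROX/RANDOM (2021)

\bibitem{foerster} Foerster, J.: Nonlinear computation in deep linear networks. OpenAI blog (2017)

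\bibitem{hwang} Hwang, G., Lee, W., Park, Y., Park, S., Saad, F.: Floating-point neural networks are provably robust universal approximators. In: CAV (2025). Full version: arXiv:2506.16065

\bibitem{hwang25} Hwang, G., Park, Y., Lee, W., Park, S.: Floating-point neural networks can represent almost all floating-point functions. In: ICML (2025)

\bibitem{li} Li, Z., Liu, H., Zhou, D., Ma, T.: Chain of thought empowers transformers to solve inherently serial problems. In: ICLR (2024)

\bibitem{mirman} Mirman, M., Baader, M., Vechev, M.: The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235 (2021)

\bibitem{murphy} Murphy VII, T.: GradIEEEnt half decent. In: SIGBOVIK (2023)

\bibitem{nowak} Nowak, F., Cotterell, R., Boumasmoud, R.: An algebraic view of the expressivity of recurrent language models. In: ICML (2026). arXiv:2606.01765

\bibitem{transformers} Park, S., Park, Y., Hwang, G.: On the expressive power of floating-point transformers. arXiv:2601.16450 (2026)

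\bibitem{park24} Park, Y., Hwang, G., Lee, W., Park, S.: Expressive power of ReLU and step networks under floating-point operations. Neural Networks 175 (2024)

\bibitem{orders} Park, Y., Hwang, G., Lee, W., Park, S.: Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704 (2026)

\bibitem{peters} Peters, O.: Subtraction is functionally complete. Blog post, orlp.net (2023)

\bibitem{rump} Rump, S.M., Ogita, T., Oishi, S.: Accurate floating-point summation part~I: Faithful rounding. SIAM J. Sci. Comput. 31(1) (2008)

\bibitem{szasz} Sz\'asz, A., B\'anhelyi, B., Jelasity, M.: No soundness in the real world: On the challenges of the verification of deployed neural networks. In: ICML (2025). arXiv:2506.01054

\bibitem{wang} Wang, Z., Albarghouthi, A., Prakriya, G., Jha, S.: Interval universal approximation for neural networks. Proc. ACM Program. Lang. 6(POPL) (2022)

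\bibitem{yang} Yang, L., Ozay, N.: Tight decomposition functions for mixed monotonicity. In: CDC (2019)

\end{thebibliography}

\appendix

\section{Proofs of the Results in \S\ref{sec:iua}}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

We may assume that the sum mentions an input. Let $t$ be its last term that is either some $\pm x_i$ or a constant of magnitude at least $\varepsilon$. Let $s$ be the accumulator before $t$, with $s=0$ if $t$ comes first. Fix an input as in the statement whose output lies in $[-1,1]$. Then $|t|\ge\varepsilon$.

All terms after $t$ are constants of magnitude less than $\varepsilon$, and every float of magnitude greater than $1$ absorbs them. So the output is determined by $s\oplus t$, and $|s\oplus t|\le1$.

We claim that $s\oplus t$ is a multiple of $\varepsilon^2$. Every float of magnitude at least $\varepsilon/2=N\varepsilon^2$ is such a multiple. If instead $|s\oplus t|<\varepsilon/2$, then $|s|>\varepsilon/2$. In that case $s$ and $t$ are multiples of $\varepsilon^2$, and their sum is exact by (F2).

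There are $N$ multiples of $\varepsilon^2$ in $(0,\varepsilon/2]$ and $(M+2)N$ floats in $(\varepsilon/2,1]$. Hence $s\oplus t$ has at most $2(M+3)N+1$ possible values.

By \eqref{eq:format}, this is less than the number of floats in $[-1,1]$, which is $2\emax N+1$. For large $d$, some function maps $\{-1,1\}^d$ onto $[-1,1]_\F$, and no sum computes an extension of it.\qed

\subsection{Proof of Corollary~\ref{cor:net}}\label{app:net}

First let $\sigma$ be the identity. The first layer has one neuron for each term. A term $\pm x_i$ uses a single weight $\pm1$, and a constant uses only the bias. The second layer computes each sum with weights $0$ and $1$. For a double sum, the third layer adds the results. All hidden intervals are finite, so a zero weight contributes $\iv{0,0}$ and changes nothing.

For ReLU, replace each hidden neuron with value $t$ by two adjacent neurons with values $\mathrm{ReLU}(t)$ and $\mathrm{ReLU}(-t)$. By (F1), negating the weights and bias of a neuron negates its interval exactly. Replace each outgoing weight $w$ by the pair $w,-w$. Suppose that $t$ has interval $\iv{p,q}$ and $w=1$. The pair contributes $\iv{\max(p,0),\max(q,0)}$ followed by $\iv{\min(p,0),\min(q,0)}$. At each endpoint one contribution is zero and the other is the endpoint of $t$. By \eqref{eq:endpoints}, the semantics is unchanged. The case $w=-1$ is symmetric.\qed

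\section{Proofs of the Results in \S\ref{sec:impl}}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

For each of the finitely many targets $h$, fix the sum $S_h$ constructed in \S\ref{sec:proof}. Let $K$ exceed the lengths of all these sums. Given $h$, set aside from $\Lambda_K$ the terms of $S_h$ and one copy each of $24N$ and $-24N$, which are floats by \eqref{eq:format}.

By Lemma~\ref{lem:mono}(a), the remaining constants of magnitude greater than $8$ form pairs $c,-c$. List these pairs first. The accumulator is $\iv{0,0}$ after each pair.

Next list $24N$, then all other remaining terms, then $-24N$. The number $24N$ is an even multiple of $16$ in the interior of $[16N,32N]$. By (F2), it absorbs every float of magnitude at most $8$, and hence both endpoints of each of these terms. So the accumulator is again $\iv{0,0}$. Finally, list the terms of $S_h$.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

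We first compute thresholds on the largest possible domain. Let $R_0=(\frac32N-1)\Delta$, the largest float below $\frac34\cdot2^{\emax+1}=\frac32N\Delta$.

\begin{lemma}\label{lem:wide}
For consecutive floats $a<b$ in $[-R_0,R_0]$, some shift maps $[-R_0,a]_\F$ to $0$ and $[b,R_0]_\F$ to $\omega$.
\end{lemma}
\begin{proof}
We may assume $a\ge0$. Otherwise, take a shift $\theta$ for the pair $-b<-a$ and use $x\mapsto(-\theta(-x))\oplus\omega$, which is a shift by (F1).

Measure all quantities in units of $\Delta$. The floats of magnitude at least $N$ are then the integers of magnitude $N,\dots,2N-1$, and $R_0=\frac32N-1$ is odd. By monotonicity, it suffices to follow the images $p\le a<b\le q$ of the four points $-R_0,a,b,R_0$.

\emph{Step 1: making the four points integers.}
If $a\ge N$, they already are. Otherwise, use Lemma~\ref{lem:walk} to move $(a,b)$ upward to $(N,N+1)$. The constants used are, in order, some that are at most $\frac14$, some equal to $\frac12$, and a single $1$. Either of the first two groups may be empty.

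The points $\pm R_0$ absorb the first group. The first $\frac12$ sends them to the even integers $\pm R_0+1$, which absorb all later halves. The final $1$ is added exactly, since $R_0+2\le2N-1$. We obtain integers $p\le a<b\le q$ with $q-p=3N-2$.

\emph{Step 2: shrinking the span.}
Suppose that $p\le a<b\le q$ are integers with $2\le q-p\le3N-2$. We reduce $q-p$ by one and keep $a<b$.

By adding $1$ or $-1$ repeatedly, we can translate the four points exactly to any position in $[-(2N-1),2N-1]$. Let $W(s)=s\oplus\frac12\oplus\frac12$. For integers $-N\le s\le2N-2$, (F2) gives $W(s)=s$ if $s$ is even and at least $N$, and $W(s)=s+1$ otherwise. Each move below also has a mirror image, which exchanges the roles of $p$ and $q$ and subtracts the halves.
\begin{itemize}
\item If $q-p\le2N$, translate so that $q=N$, and apply $W$. This fixes $q$ and increments $p$. It merges $a$ and $b$ only if $(a,b)=(q-1,q)$. The mirror move merges them only if $(a,b)=(p,p+1)$. Since $q-p\ge2$, one of the two moves succeeds.
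\item If $q-p>2N$, translate so that $q=2N-2$, and apply $W$. Here $-N\le p<N$, so again $q$ is fixed and $p$ is incremented. The move merges $a$ and $b$ only if $a+1=b\ge N$, which forces $q-a\le N-1$. The mirror move merges them only if $b-p\le N-1$. These two inequalities together contradict $q-p>2N$, so one of the moves succeeds.
\end{itemize}

Repeating Step 2 leads to $p=a$ and $q=b=a+1$. Translate this pair to $(N,N+1)$, and move it to $(0,\omega)$ by Lemma~\ref{lem:walk}.\qed
\end{proof}

\paragraph{\bf Proof of (a) $\Rightarrow$ (b).}
Given an interval map $T$, take $G$ from Lemma~\ref{lem:reduce}. For $\mathbf y\in D^{2d}$, let $\beta(\mathbf y)\in\{0,\omega\}^n$ be the vector of all numbers $\omega\,[y_j\ge b]$ with $1\le j\le2d$ and $b\in D\setminus\{-R\}$. Since $R\le R_0$, Lemma~\ref{lem:wide} computes each entry by a shift.

We have $\beta(\mathbf y)\le\beta(\mathbf y')$ if and only if $\mathbf y\le\mathbf y'$. So $\beta(\mathbf y)\mapsto G(\mathbf y)$ is well defined and monotone, and it extends to $[-1,1]_\F^n$ as in \eqref{eq:extend}. Let $P$ be the double sum for this extension from Lemma~\ref{lem:mono}(b). By \eqref{eq:endpoints} and Lemma~\ref{lem:reduce}, the program $P(\beta(\mathbf x,-\mathbf x))$ has interval semantics $T$. Finally, write $-x_i$ as $0\ominus x_i$ and $s\oplus t$ as $s\ominus(0\ominus t)$. These replacements preserve the interval semantics.

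\paragraph{\bf Proof of (b) $\Rightarrow$ (c).}
Apply (b) to $h^\sharp$, where $h(x)=[x\ge0]$.

\paragraph{\bf Proof of (c) $\Rightarrow$ (a).}
Again use units of $\Delta$, and suppose that $R\ge\frac32N$. Delete the nodes that do not feed the output, and run the program on $\frac32N$ and on $-\frac32N$. Both outputs are finite, so every node is finite in both runs.

We claim that the two values of each node differ by $0$ or $\pm3N$. This holds for the input and the constants. At an addition or subtraction, the two exact results differ by $0$, $\pm3N$, or $\pm6N$, by induction. Both have magnitude less than $2N$, which excludes $\pm6N$. Equal results round equally. If they differ by $3N$, then one exceeds $N$ and the other is less than $-N$. By (F2), both are then rounded to the nearest integer with ties to even. This rounding commutes with adding the even integer $3N$, which proves the claim.

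The two values of the step function differ by $1/\Delta$ in these units. Since $0<1/\Delta<3N$, this is a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:mult}}\label{app:mult}

\paragraph{\bf Upper bound.}
Let $\phi_1(x)=x\otimes\frac12$ and $\phi_2(x)=(x\oplus2\omega)\otimes\frac12$. Both are monotone and map $\F$ into $[-\Omega/2,\Omega/2]\subseteq[-R_0,R_0]$. We show that any consecutive floats $a<b$ have distinct images under one of them.

Use units of $\omega$. If $|a|,|b|\ge2N$, then $\phi_1$ is exact on both. Otherwise $(a,b)=(k,k+1)$ with $-2N\le k<2N$. By (F2), $\phi_1$ separates this pair when $k\equiv1,2\pmod4$. Suppose that $k\equiv0,3\pmod4$. If $k\ne2N-1$, then adding $2$ is exact on both points, so $\phi_2$ separates the pair. If $k=2N-1$, the images under $\phi_2$ are $N$ and $N+1$.

If $\phi_j$ separates $a$ and $b$, then for all $x\in\F$,
\[
[x\ge b]=[\phi_j(x)\ge\phi_j(b)],\qquad
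[-x\ge-a]=[-\phi_j(x)\ge-\phi_j(a)].
\]
Define $\beta$ as in \S\ref{app:threshold}, now with $D=\F$. By Lemma~\ref{lem:wide}, each entry of $\beta(\mathbf x,-\mathbf x)$ is a shift of some $\phi_j(x_i)$ or of its negative. The interval of each entry is exact, because the entry is computed by a chain of unary maps that each preserve or reverse order. The rest of the proof of (a)~$\Rightarrow$~(b) applies unchanged. The only multiplications are those in the $2d$ values $\phi_j(x_i)$.

\paragraph{\bf Lower bound.}
Let $h(\mathbf x)$ be the parity of the sum of the ranks of $x_1,\dots,x_d$ in $\F$. Moving one coordinate to an adjacent float always changes $h$. Let $Q$ be a program with $Q^\sharp=h^\sharp$ in which every node feeds the output.

Evaluate $Q^\sharp$ on the box $\iv{-\Omega,\Omega}^d$. The output is $\iv{0,1}$, so every node has an interval with finite endpoints. Call a node \emph{full} if its interval is $\iv{-\Omega,\Omega}$. The absence of overflow has two consequences.
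\begin{itemize}
\item No operation has both operands full.
\item An addition or subtraction with a full operand is full. Indeed, both endpoints of the other operand must lie in $(-\Delta/2,\Delta/2)$, and $\pm\Omega$ absorb such numbers.
\end{itemize}

Let $X_i$ be the set of nodes reachable from $x_i$ by paths of full nodes, including $x_i$ itself. By the first fact, the sets $X_i$ are disjoint. An \emph{exit} of $X_i$ is a node outside $X_i$ with an operand in $X_i$. An exit is not full, so it is a multiplication by the second fact. By the first fact, different sets have different exits. It remains to show that each $X_i$ has at least two exits.

The output is not full and depends on $x_i$, so $X_i$ has an exit $m$. Suppose that it has no other. Then every path from $x_i$ to a node outside $X_i$ passes through $m$. Fix the inputs other than $x_i$, and consider the path from $x_i$ through full nodes to $m$. At each operation on this path, the other operand lies outside $X_i$ and precedes $m$, so it does not depend on $x_i$.

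The value of $m$ is therefore a nondecreasing or nonincreasing function of $x_i$. Since $m$ is not full, soundness shows that this function takes fewer than $|\F|$ values. It thus agrees on two consecutive floats. The output depends on $x_i$ only through $m$, so it also agrees on these floats. This contradicts the choice of $h$.\qed

\section{Proofs of the Results in \S\ref{sec:mono}}\label{app:shifts}

\subsection{Proof of Lemma~\ref{lem:sign}}

For a power of two $u\in[\omega,\frac14]$, put $B=2Nu$ and
\[
A_u(y)=y\ominus u\ominus B\oplus B .
\]
We establish four properties.

\emph{(i) If $B\ne\frac12$, then $A_u$ fixes every element of $Z$.}
By \eqref{eq:absorb}, the term $-u$ is absorbed. Either $B\le\frac14$, and $\pm B$ are absorbed as well, or $B$ is an integer at most $N/2$, and both additions are exact.

\emph{(ii) $A_u(0)=0$, and $A_u(y)\le-2u$ for every float $y\le-u/2$.}
The number $-B-u$ is the midpoint of the adjacent floats $-B-2u$ and $-B$, and it rounds to $-B$. This gives $A_u(0)=0$. For $y\le-u/2$ we have $y\ominus u<-u$. Indeed, $-\frac32u$ is a float if $u\ge2\omega$, and $y\ominus u\le-2\omega$ if $u=\omega$. Hence $y\ominus u\ominus B\le-B-2u$, and $A_u(y)\le-2u$.

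\emph{(iii) If $u\le\frac1{16}$, then $A_u(\frac14)\le\frac14$.}
By monotonicity, it suffices to show that $\frac14\ominus B\oplus B=\frac14$. If $B\le\frac1{16N}$, then $\frac14$ absorbs $\pm B$. Otherwise, $\frac14-B$ is either a multiple of $\frac1{8N}$ in $[0,\frac14]$ or a multiple of $\frac14$ of magnitude at most $N/8$. It is then a float, and both operations are exact.

\emph{(iv) If $u\le\frac1{16}$, then $A_u(-\frac54)=-\frac54$.}
Since $N\ge8$, the number $\frac54$ is an even multiple of $\frac1N$. So $-\frac54$ absorbs every float of magnitude at most $\frac1{2N}$.
\begin{itemize}
\item Suppose that $u\le\frac1{2N}$. Then $-u$ is absorbed and $B\le1$. If $B\le\frac1{2N}$, then $\pm B$ are absorbed too. Otherwise, $\frac54+B$ is either a multiple of $\frac1N$ below $2$ or equal to $\frac94$. It is a float in both cases, so the last two operations are exact.
\item Suppose that $u\ge\frac1N$. Then $\frac54+u$ is a float and $B\ge2$. The number $B+\frac54$ is an even multiple of $2u$, and $B+\frac54+u\in[B,2B]$. By (F2), $-B-\frac54-u$ rounds to $-B-\frac54$. Adding $B$ gives $-\frac54$.
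\end{itemize}

We define $H$ in three phases.

First, apply $A_u$ for all powers of two $u\in[\omega,\frac1{16}]$ in increasing order, omitting $u=\frac1{4N}$. The omitted value is neither the first nor the last, and successive values have ratio at most $4$. A negative float is at most $-\omega$, so (ii) applies to it at every step. Together with (iii), (iv), and monotonicity, this shows that the first phase maps the negative floats of $[-\frac54,0]$ into $[-\frac54,-\frac18]$ and maps $[0,\frac14]_\F$ into itself.

Second, apply $A_{1/4}$, for which $B=N/2$. Exact computation gives $A_{1/4}(-\frac54)=-\frac32$ and $A_{1/4}(\frac14)=0$. By (ii), $A_{1/4}(-\frac18)\le-\frac12$ and $A_{1/4}(0)=0$. So the two ranges are mapped into $[-\frac32,-\frac12]$ and to $0$, respectively.

Third, apply $y\mapsto y\ominus(N+1)\oplus(N+1)$. This fixes $0$. It maps $[-\frac32,-\frac12]_\F$ to $-1$, because all of $[-N-\frac52,-N-\frac32]$ rounds to the even integer $-N-2$.

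The first two phases fix $Z$ by (i), and the third is exact on $Z$. The constants of magnitude greater than $1$ occur in the pairs $\pm B$ and $\pm(N+1)$.\qed

\subsection{Proof of Lemma~\ref{lem:move}}

Since $c<\frac12$, each $s\in Z$ absorbs $c$, and each $s\in Z\setminus\{N\}$ absorbs $-c$. Subtracting and adding $2N$ is then exact. This proves the second case for both $U$ and $V$.

Let $-1\le s<N$ be an integer, so that $s+\frac12$ and $s+1$ are floats. The rounding error in $s\oplus c$ is at most the distance $\frac1{16}$ to the float $s+\frac12$. Hence $s\oplus c\in[s+\frac38,s+\frac12]$. The next exact sum lies in $[s+\frac{13}{16},s+1]$, within $\frac3{16}$ of the float $s+1$. Hence
\[
s\oplus c\oplus c\in[s+\tfrac58,\,s+1].
\]
Subtracting $2N$ gives an exact value in $[k-\frac38,k]$, where $k=s+1-2N\in[-2N,-N]$. The float preceding $k$ is at distance at least $1$, so this value rounds to $k$. Adding $2N$ gives $U(s)=s+1$.

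For $1\le s\le N$, the same estimates give $s\ominus c\ominus c\in[s-1,s-\frac58]$. Subtracting $2N$ gives an exact value in $[k,k+\frac38]$, where $k=s-1-2N\in[-2N,-N-1]$. The float following $k$ is $k+1$, so this value rounds to $k$. Adding $2N$ gives $V(s)=s-1$.\qed

\subsection{Proof of Lemma~\ref{lem:half}}

The constant $\frac9{16}u$ is a float, since $9\le2N$ and $u/16\ge\omega$. Let $s$ be a float in $(Nu/2,2Nu]$, and let $s^-$ be the preceding float. Then $s-s^-$ is $u$ or $u/2$. In the first case, $s-\frac9{16}u=s^-+\frac7{16}u$, which rounds to $s^-$. In the second case, $s-\frac9{16}u=s^--\frac1{16}u$. This also rounds to $s^-$, because the gap below $s^-$ is at least $u/4$.

Each subtraction therefore moves down by exactly one float. For $0\le j\le N$, the float $N$ places below $(N+j)u$ is $(N+j)u/2$.\qed

\subsection{Proof of Lemma~\ref{lem:walk}}

The gaps $b-a$ and $c-b$ are floats, and the additions $b\oplus(c-b)=c$ and $b\oplus(a-b)=a$ are exact. The other two additions both have the exact result $a+c-b$. If the gaps are equal, this number is $b$. Otherwise $|b|$ is a power of two, one gap is twice the other, and $a+c-b$ is the midpoint of the larger gap. The tie is resolved to $b$, whose significand is even.\qed

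\end{document}
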